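# Minimax Jump Detection When the Operator That Removes the Trend Is Unknown

Claude

*Autonomous unpublished manuscript*

Local jump detectors remove the continuous part of a regression function with a difference operator chosen in advance. We suppose instead that the continuous part is annihilated by an *unknown* difference operator of order at most $r$. It may combine polynomials, exponentials, and sinusoids, with no restriction on amplitudes, slopes, or frequencies. We take $n$ equally spaced observations, Gaussian errors of known variance $\sigma^2$, a known $r$ up to a small multiple of $n$, and jumps a fixed distance from each other and from the endpoints. We determine, up to constants, the smallest detectable jump in the $m$th derivative. It is $\sigma r^{m+1}(n\log r)^{-1/2}$ for $m\ge1$, and smaller by a further factor $\log\{e\min(r,n/r)\}$ for $m=0$. A step of size $\delta\le\sigma$ above the threshold has minimax location error $\sigma^2(n\delta^2)^{-1}\exp(\kappa^{2/3})$, where $\kappa=\sigma r/(\delta\sqrt n)$, up to constants in front and in the exponent. Polynomial-time algorithms attain both rates without estimating the operator. For $r\le n^{3/4}$, the detection rate is also attained with independent errors of unknown common variance and bounded kurtosis.

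KEY WORDS: Change point; Exponential polynomial; Jump-detection algorithm; Minimax rate; Toeplitz matrix; Unknown frequencies.

## 1. INTRODUCTION

A tide-gauge record shifts when the gauge is moved, and a vibration signal shifts when a part breaks. Such jumps sit on drifts, transients, and oscillations that can be far larger than the jumps themselves. We consider the model

$$Y_k=f(k/n)+\varepsilon_k,\qquad k=1,\dots,n,\tag{1.1}$$

$$f(t)=g(t)+\sum_{l=1}^p d_l\,\frac{(t-s_l)_+^m}{m!},\tag{1.2}$$

where $x_+^0=I(x\ge0)$. The order $m\ge0$ is given. The number $p\ge0$ of jumps, their positions $s_l$, and their magnitudes $d_l$ are unknown. We identify a function with its vector of values at the design points, and write $g\in\mathcal G_r$ if some nonzero real vector $(a_0,\dots,a_r)$ satisfies

$$\sum_{v=0}^r a_v\,g\{(k+v)/n\}=0,\qquad k=1,\dots,n-r.\tag{1.3}$$

The bound $r$ is known and may grow with $n$. Nothing is known about the coefficients.

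*Example 1.1.* A linear drift, an exponential transient, and 30 damped sinusoids add up to a member of $\mathcal G_{63}$, whatever their amplitudes, rates, and frequencies. In general, $\mathcal G_r$ contains every real function $\sum_jP_j(t)e^{z_jt}$ with complex $z_j$ and polynomials $P_j$ such that $\sum_j(1+\deg P_j)\le r$. Multiplying operators shows that $\mathcal G_r+\mathcal G_{r'}\subset\mathcal G_{r+r'}$.

Qiu and Yandell (1998) stressed that a bound on the continuous part is often unavailable, and showed that a steep slope can defeat a kernel-type detector. They therefore looked for a difference operator that cancels the continuous part and keeps the jump. Their operator is designed for locally polynomial trends. We ask what can be achieved when a suitable operator exists but is unknown.

Minimax theory for jumps has mostly treated smoothness balls (Korostelev 1987; Raimondo 1998; Goldenshluger, Tsybakov, and Zeevi 2006) or piecewise polynomials (Yu, Chatterjee, and Xu 2022; Verzelen, Fromont, Lerasle, and Reynaud-Bouret 2023). In both cases the operator is a known derivative. Moskvina and Zhigljavsky (2003) proposed detecting changes by estimating a recurrence from a lagged data matrix. Juditsky and Nemirovski (2015) tested for oscillations in the presence of nuisance oscillations of known frequencies.

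Denoising with an unknown operator is better understood (Goldenshluger and Nemirovski 1997). Ostrovskii (2024) showed that a signal obeying an unknown recurrence of order $r$ can be estimated with total squared error $\sigma^2r$ times logarithmic factors, nearly as if the recurrence were known. For pointwise recovery, Harchaoui, Juditsky, Nemirovski, and Ostrovsky (2015) found that adaptation has a polynomial price. To our knowledge, minimax rates for jumps over $\mathcal G_r$ have not been determined.

In this article we obtain the detection rate for every $m$, including its logarithmic factors, and the location rate for $m=0$. We arrange the differenced data in a Toeplitz matrix. A jump at the center contributes nearly a multiple of the identity. The continuous part contributes a matrix of rank at most $2r$, however large it is. The trace of the matrix sine distinguishes the two. The main technical result, Theorem A.1, shows that this trace has an unbiased estimator whose error is bounded independently of the signal.

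If all frequencies lay on the Fourier grid, the problem would resemble estimation of the null location in a sparse Gaussian sequence. Trigonometric statistics and logarithmic gains are known there (Cai and Jin 2010; Carpentier and Verzelen 2019; Kotekal and Gao 2024), and our criterion is a matrix version of that idea. The matrix version is needed because a member of $\mathcal G_r$ can have all its Fourier coefficients arbitrarily large. We also use imaginary noise to remove bias (Stefanski 1989), and moment matching for lower bounds (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011).

Section 2 treats detection and Section 3 treats location. Section 4 compares the results with the case of a known operator, and Section 5 concludes. Proofs are in the appendixes.

## 2. JUMP DETECTION WITH AN UNKNOWN OPERATOR

We assume throughout that $g\in\mathcal G_r$ and that the following condition holds.

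**AS1.** With $s_0=0$ and $s_{p+1}=1$, we have $s_{l+1}-s_l\ge\vartheta$ for $0\le l\le p$, where $\vartheta\in(0,1/4]$ is known.

Fix $\alpha\in(0,1/2)$. Unless stated otherwise, positive constants $c,C,c_0,\dots$ depend only on $m$, $\vartheta$, and $\alpha$.

Let $L=\lfloor\vartheta n/8\rfloor$. For $y\in\mathbb C^n$, put $X=\Delta^{m+1}y$, where $\Delta$ is the backward difference. For an integer $u\in[\vartheta n/2,\,n-\vartheta n/2]$, define

$$T_u(y)=\Big(\tfrac12\big(X_{u+v-w}+X_{u-v+w}\big)\Big)_{v,w=1}^L.$$

Differencing inflates the noise at high frequencies, so this matrix must be rescaled. Let $\theta_j=2\pi j/n$ for $-n/2<j\le n/2$. For a sequence $x=(x_j)$, write

$$\operatorname{Toep}(x)=\Big(n^{-1}\sum_jx_je^{i\theta_j(v-w)}\Big)_{v,w=1}^L .$$

Given $1\le N_1\le N_2\le L$, set

$$\varphi(j)=N_1^{m+1}+|j|^{m+1}+|j|^{m+3}/N_2^2,\qquad W=\operatorname{Toep}(\varphi),\qquad\tau=\operatorname{tr}W^{-1}.$$

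The matrix $W$ is real and positive definite. For $\omega>0$, our criterion is

$$F_{u,\omega}(y)=\operatorname{Re}\operatorname{tr}\sin\{\omega M_u(y)\},\qquad M_u(y)=\frac{n^{m+1/2}}{(2\pi)^{m+1}}\,W^{-1/2}T_u(y)W^{-1/2}.\tag{2.1}$$

By Theorem A.2, $|F_{u,\omega}(f)|\le2r$ away from the jumps. We evaluate the criterion at $\tilde Y=Y+i\sigma\xi$, where $\xi$ is an independent standard normal vector. For Gaussian errors, $F_{u,\omega}(\tilde Y)$ is unbiased for $F_{u,\omega}(f)$.

Let $c_1\le1$ be the constant of Theorem A.2(a), and put

$$\eta=c_1\vartheta/1000,\qquad\eta_1=\eta/(2m+4),\qquad\gamma=1/1200.$$

For $N_2\le\eta_1n$, let $\mathcal U(N_2)$ consist of the multiples of $\lfloor\eta n/(2N_2)\rfloor$ in $[\vartheta n/2,\,n-\vartheta n/2]$. This grid has at most $CN_2$ points.

**The Jump-Detection Algorithm**

1. Replace $r$ by $\max(r,r_0)$, where $r_0$ is a large constant. Set $N_1=40r/c_1$. Set $N_2=N_1$ if $m\ge1$, and $N_2=\min(r^{1/8}N_1,\eta_1n)$ if $m=0$.
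2. Flag $u\in\mathcal U(N_2)$ if $|F_{u,\omega}(\tilde Y)|>4r$ for some $\omega\in\{2^h:h\in\mathbb Z\}$ with $\omega\le\gamma\sqrt{\log r}/\sigma$.
3. Link flagged points that are less than $\vartheta n/2$ apart, and call the resulting clusters *ties*. Let $\hat p$ be the number of ties.

Step 3 follows the modification procedure of Qiu (1994). Define

$$\rho_0=\frac{\sigma r}{\sqrt{n\log r}\;\log\{e\min(r,n/r)\}},\qquad\rho_m=\frac{\sigma r^{m+1}}{\sqrt{n\log r}}\quad(m\ge1).\tag{2.2}$$

**Theorem 2.1.** Let the errors be iid $N(0,\sigma^2)$ with $\sigma$ known. There are constants $c_0,c,C$ such that the following hold whenever $2\le r\le c_0n$.

(a) If $|d_l|\ge C\rho_m$ for all $l$, then $P(\hat p=p)\ge1-\alpha$. This includes the case $p=0$.

(b) Consider any test of $p=0$ against $p=1$, $s_1=1/2$, $d_1=c\rho_m$. Its two error probabilities, each maximized over $g\in\mathcal G_r$, have sum at least $1-\alpha$.

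(Proofs are in Appendixes B and C.)

*Remark 2.1.* The logarithms have a simple interpretation. Put $B=|d|\sqrt n/\sigma$. The $j$th standardized Fourier coefficient of a step is of order $B/j$. Disguising one octave of these coefficients takes about $B\sqrt{\log r}$ sinusoids, and about $\log\{e\min(r,n/r)\}$ octaves must be disguised. For $m\ge1$ the cost per octave decreases geometrically, and the second logarithm disappears.

*Remark 2.2.* One eigenvalue computation of size $L$ per grid point gives the criterion for all $\omega$. Values with $\omega\|M_u(\tilde Y)\|\le r/n$ cannot cause a flag. The cost is therefore polynomial in $n$ and $\log(2+\|\tilde Y\|/\sigma)$.

*Remark 2.3.* The recurrence need not be exact. By (A.2), adding a vector of Euclidean norm at most $\sigma r^{2/5}$ to $g$ changes each noiseless criterion by at most $C\sqrt{N_2\log r}\,r^{2/5}$. This is below $r$ when $r_0$ is large, and the proof of Theorem 2.1(a) allows that much extra error.

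Qiu and Yandell did not assume normality or a known variance, and part (a) extends in that direction. Let $n'=\lfloor n/2\rfloor$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $(Y_{v+w})_{v,w=1}^{n'}$, and set

$$\hat\sigma^2=(n')^{-2}\sum_{j>r}\lambda_j^2.$$

**Theorem 2.2.** Let the errors be independent, with mean 0, common unknown variance $\sigma^2>0$, and $E\varepsilon_k^4\le K_0\sigma^4$. If $2\le r\le n^{3/4}$ and $n\ge n_0(m,\vartheta,\alpha,K_0)$, then Theorem 2.1(a) holds for the algorithm run with $\hat\sigma$ in place of $\sigma$. (The proof is in Appendix B.)

## 3. LOCATING JUMPS IN THE REGRESSION FUNCTION

Let $m=0$, let the jumps lie at design points, and let $\delta$ be a known lower bound for the $|d_l|$. Put

$$B=\delta\sqrt n/\sigma,\qquad\kappa=r/B.$$

Theorem A.2 shows that the criterion is large very close to a jump and much smaller at distances of $n/N_1$ or more. We can therefore refine the position by increasing $N_1$ in stages.

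**The Jump-Location Algorithm**

1. Run the detection algorithm and treat each tie separately. Let $\hat u$ be any point of the tie and $\hat\omega$ the smallest $\omega$ at which one of its points was flagged. Set $\hat A=40r/(\hat\omega\tau)$, with $\tau$ as in the detection algorithm.
2. Let $\ell$ run through $\frac12\log B,\ \frac12\log B-1,\dots$ as long as $\ell\ge\ell_0:=C_2(1+\kappa^{2/3})$, where $C_2$ is a large constant. At each stage set
$$N_1=B^2e^{-\ell},\qquad N_2=B^2e^{-\ell/2},\qquad D=n/N_1,\qquad\omega=\gamma B\sqrt\ell/(2\pi\hat A).$$
Replace $\hat u$ by a maximizer of $|F_{u,\omega}(\tilde Y)|$ over the points of $\mathcal U(N_2)$ within $3D$ of $\hat u$. At the first stage, use the radius $\vartheta n/4$ instead.
3. Report $\hat s=\hat u/n$.

**Theorem 3.1.** Under the conditions of Theorem 2.1, let $m=0$, let each $ns_l$ be an integer, and let $C_1\rho_0\le\delta\le\sigma$, where $C_1$ is a sufficiently large constant.

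(a) If $|d_l|\ge\delta$ for all $l$, then with probability at least $1-\alpha$ we have $\hat p=p$ and
$$\max_l|\hat s_l-s_l|\le\frac{C\sigma^2}{n\delta^2}\exp(C\kappa^{2/3}).$$

(b) For any estimator $\hat s$, even one told that $p=1$ and $d_1=\delta$, there are $g\in\mathcal G_r$ and $s_1$ such that
$$P\Big\{|\hat s-s_1|\ge\frac{c\sigma^2}{n\delta^2}\exp(c\kappa^{2/3})\Big\}\ge\frac14.$$

(Proofs are in Appendixes B and C.)

*Remark 3.1.* The rate $\sigma^2/(n\delta^2)$ is the classical one for a step on a constant background. Within the range of the theorem, it survives an arbitrary background from $\mathcal G_r$ if and only if $r=O(\delta\sqrt n/\sigma)$. Near the detection threshold, $\kappa$ is of order $(\log r)^{3/2}$ and the loss is a power of $r$.

## 4. COMPARISON WITH THE CASE OF A KNOWN OPERATOR

A background with $r$ free parameters hides small jumps even when its form is known. The next result separates that effect from the effect of not knowing the operator.

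**Theorem 4.1.** Under the conditions of Theorem 2.1, every $f$ with $p=1$ has Euclidean norm

$$\|f\|\ge c|d_1|\sqrt n\;r^{-m-1/2}.\tag{4.1}$$

If the coefficients in (1.3) are known, then $p=0$ can be tested against $p=1$ with total error at most $\alpha$ whenever $|d_1|\ge C\sigma r^{m+1/2}\sqrt{\log n/n}$. For some choice of the coefficients, every test has total error at least $1-\alpha$ when $|d_1|\le c\sigma r^{m+1/2}/\sqrt n$. (The proof is in Appendix D.)

Thus, in the worst case, ignorance of the operator multiplies the smallest detectable jump by $\sqrt r$, apart from logarithms. In denoising the price is only logarithmic.

*Example 4.1.* Fix $|d_1|/\sigma\in(0,1]$. The largest orders $r$ that can be tolerated are as follows, up to constants.

| Task | Operator unknown | Operator known |
|---|---|---|
| Detect a step | $\sqrt n\,(\log n)^{3/2}$ | at least $n/\log n$ |
| Detect a jump in slope | $(n\log n)^{1/4}$ | at least $(n/\log n)^{1/3}$ |

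With an unknown operator, the step can be located at rate $1/n$ exactly when $r=O(\sqrt n)$.

*Remark 4.1.* By Appendix D, a jump of size $C\rho_m$ lies within $O(\sigma\sqrt{r/\log r})$ of $\mathcal G_r$. Estimating $g$ incurs an error of order $\sigma\sqrt r$ even when the operator is known. For large $r$, the algorithm therefore detects departures from $\mathcal G_r$ that are smaller than the error of fitting it.

## 5. CONCLUDING REMARKS

Jumps can be detected at the minimax rate over $\mathcal G_r$ without finding the operator that removes the continuous part. The lower bounds use only polynomials and sinusoids at Fourier frequencies. Allowing arbitrary frequencies, clusters, and exponential growth therefore changes only the constants.

Our constants are very conservative, and we make no claim about performance in small samples. The algorithms are randomized and are much slower than the linear-time method of Qiu and Yandell. Questions left open include (a) sharp constants, (b) location rates for $m\ge1$, and (c) jumps whose spacing tends to zero.

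## APPENDIX A: PROPERTIES OF THE CRITERION

For matrices, $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ are the operator, trace, and Frobenius norms.

We write Toeplitz matrices as compressions of diagonal matrices, as is common in random matrix theory (e.g., Sen and Virág 2011). With $P_{jv}=n^{-1/2}e^{-i\theta_jv}$, we have $P^*P=I$ and $\operatorname{Toep}(x)=P^*\operatorname{diag}(x)P$. Hence $Q=\operatorname{diag}(\varphi)^{1/2}PW^{-1/2}$ satisfies $Q^*Q=I$, and

$$W^{-1/2}\operatorname{Toep}(x)W^{-1/2}=Q^*\operatorname{diag}\{x_j/\varphi(j)\}Q.\tag{A.1}$$

The three norms of this matrix are at most the $\ell_\infty$, $\ell_1$, and $\ell_2$ norms of $x/\varphi$. The same holds for any positive sequence in place of $\varphi$.

Computing $X$ with cyclic differences does not change $T_u(y)$. So for real $y$ with unitary discrete Fourier transform $\hat y$, we have $T_u(y)=\operatorname{Toep}(x)$, where

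$$x_j=\sum_kX_k\cos\{\theta_j(k-u)\}=\sqrt n\operatorname{Re}\{e^{i\theta_ju}(1-e^{-i\theta_j})^{m+1}\hat y_j\}.$$

Consequently

$$M_u(y)=Q^*\operatorname{diag}\{b_j(\Gamma y)_j\}Q,\qquad0\le b_j\le\frac{|j|^{m+1}}{\varphi(j)}\le1,\qquad\sum_jb_j\le4N_2.\tag{A.2}$$

Here $(\Gamma y)_j$ is the real part of a unimodular multiple of $\hat y_j$. Thus $\Gamma$ is a real matrix with $\|\Gamma\|\le1$ and entries bounded by $n^{-1/2}$. The last bound in (A.2) uses $b_0=0$ and $b_j\le\min(1,N_2^2/j^2)$. By linearity, (A.2) also holds for complex $y$.

**Theorem A.1.** Let $H$ be any Hermitian $L\times L$ matrix, $Q$ an $n\times L$ matrix with $Q^*Q=I$, and $\Gamma$ an $n\times n$ matrix with $\|\Gamma\|\le1$. For real $\beta_j$ and $z\in\mathbb C^n$, put

$$\Phi(z)=\operatorname{tr}\sin\big[H+Q^*\operatorname{diag}\{\beta_j(\Gamma z)_j\}Q\big].$$

Let the real and imaginary parts of $\zeta$ be independent standard normal vectors. Then $E\Phi(\zeta)=\operatorname{tr}\sin H$, and for $q\ge2$,

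$$\big(E|\Phi(\zeta)-\operatorname{tr}\sin H|^q\big)^{2/q}\le\sum_j\big(e^{2(q-1)\beta_j^2}-1\big).$$

*Proof.* By the triangle inequality, it suffices to treat $e^{ix}$ in place of $\sin x$. We use the Dyson expansion

$$e^{i(H+E)}=\sum_{k\ge0}i^k\int e^{it_0H}Ee^{it_1H}\cdots Ee^{it_kH}\,dt,\tag{A.3}$$

where the integral is over the simplex $t_0+\dots+t_k=1$, of volume $1/k!$.

First take $\Gamma=I$. For $k\ge1$, the part $\Phi_k$ of degree $k$ has the coefficient tensor

$$a_{j_1\dots j_k}=i^k\int\prod_{l=1}^k\beta_{j_l}(U_l)_{j_lj_{l+1}}\,dt,\qquad j_{k+1}=j_1,$$

where $U_l=Qe^{it_lH}Q^*$ for $l<k$ and $U_k=Qe^{i(t_k+t_0)H}Q^*$. Each $U_l$ is a contraction, so the matrix $(|(U_l)_{jj'}|^2)$ has row sums at most 1. Any product of such matrices has diagonal entries at most 1. Since $\prod_l\beta_{j_l}^2\le k^{-1}\sum_l\beta_{j_l}^{2k}$, it follows that

$$\sum_{j_1,\dots,j_k}\prod_{l=1}^k\beta_{j_l}^2|(U_l)_{j_lj_{l+1}}|^2\le\sum_j\beta_j^{2k}.$$

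Hence the tensor has Euclidean norm at most $(\sum_j\beta_j^{2k})^{1/2}/k!$. Neither composition with $\Gamma$ nor symmetrization increases this norm.

The monomials in $\zeta$ are orthogonal, and $E|\zeta_1|^{2k}=2^kk!$. So $E|\Phi_k(\zeta)|^2$ equals $2^kk!$ times the squared norm of the symmetrized tensor, which gives

$$E|\Phi_k(\zeta)|^2\le\frac{2^k}{k!}\sum_j\beta_j^{2k}.$$

The polynomial $\Phi_k$ is homogeneous and harmonic on $\mathbb R^{2n}$, so it belongs to the $k$th Wiener chaos. For elements of these chaoses, Nelson's (1973) hypercontractive inequality states that

$$\Big(E\Big|\sum_{k\ge1}\Phi_k\Big|^q\Big)^{2/q}\le\sum_{k\ge1}(q-1)^kE|\Phi_k|^2 .$$

Summing gives the bound. The series converges in $L^2$ and its terms have mean 0, which gives unbiasedness. ∎

Take $H=\omega M_u(f)$ and $\beta_j=\omega\sigma b_j$. For Gaussian errors, convexity of the exponential gives, whatever $f$ is,

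$$\big(E|F_{u,\omega}(\tilde Y)-F_{u,\omega}(f)|^q\big)^{2/q}\le4N_2\big(e^{2q\omega^2\sigma^2}-1\big).\tag{A.4}$$

We turn to the noiseless criterion. Applying $\Delta^{m+1}$ to a jump term with magnitude $d$ and position $s$ gives $dn^{-m}\psi_k$. The $\psi_k$ are values of a cardinal B-spline, so they are nonnegative, sum to 1, and vanish outside $[ns,ns+m+1]$. We call $\psi$ the *pulse* of the jump, and $\{k:|k-u|<L\}$ the *window* of $u$.

**Theorem A.2.** Suppose the window of $u$ meets no pulse except possibly that of the jump $(d,s)$. Put $A=d\sqrt n/(2\pi)^{m+1}$.

(a) The $k$th smallest eigenvalue of $W$ is at most $C\varphi(k)$. Moreover $\tau\ge c_1N_1^{-m}$, and $\tau\ge c_1\log(eN_2/N_1)$ if $m=0$.

(b) We have $|F_{u,\omega}(f)|\le2r+\omega|A|\tau$. If the window meets no pulse, then $|F_{u,\omega}(f)|\le2r$.

(c) If $\omega|A|\le N_1^{m+1}$ and the pulse lies within $\eta n/N_2$ of $u$, then $|F_{u,\omega}(f)|\ge0.8\,\omega|A|\tau-8r$.

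(d) If $m=0$, $ns$ is an integer, $\omega|A|\le N_1$, and $|u-ns|\ge n/N_1$, then $|F_{u,\omega}(f)|\le\omega|A|(0.1\tau+C)+8r$.

*Proof.* (a) Let $h=\lfloor L/k\rfloor$. If $h$ is below a fixed constant, then $\|W\|\le\varphi(n)\le C\varphi(k)$. Otherwise, place a rescaled copy of a fixed smooth bump on each of $k$ disjoint blocks of length $h$. Every $y$ in their span, extended by zeros, satisfies $\|\Delta^{m+3}y\|\le Ch^{-m-3}\|y\|$. Since $|1-e^{-i\theta_j}|\ge4|j|/n$, this gives

$$\sum_j|j/k|^{2m+6}|\hat y_j|^2\le C\|y\|^2 .$$

Now $\varphi(j)\le\varphi(k)(1+|j/k|^{2m+6})$, so $y^TWy\le C\varphi(k)\|y\|^2$. The min-max principle gives the eigenvalue bound. Summing $1/\varphi(k)$ over $k\le N_2$ gives the bounds on $\tau$.

(b) The differences $X$ of $g$ satisfy the recurrence (1.3). The kernel of $(X_{u+v-w})$ therefore contains $L-r$ independent shifts of $(a_r,\dots,a_0)$. So $R=\omega M_u(g)$ has rank at most $2r$, and $|\operatorname{tr}\sin R|\le2r$. We have $\omega M_u(f)=R+S$, where

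$$S=\omega A\,W^{-1/2}\operatorname{Toep}(x)W^{-1/2},\qquad x_j=\sum_k\psi_k\cos\{\theta_j(k-u)\}.$$

Since $|x_j|\le1$, we have $\|S\|_1\le\omega|A|\tau$. Also $S=0$ if the window misses the pulse. The claim follows from the inequality

$$|\operatorname{tr}\sin H-\operatorname{tr}\sin H'|\le\|H-H'\|_1\tag{A.5}$$

for Hermitian matrices, which is obtained by differentiating along the segment between them.

(c) By (A.1), $\|S\|\le1$. Let $\chi(t)$ equal $\sin t$ on $[-1,1]$, extended continuously by constants. By Weyl's inequalities, the eigenvalue counting functions of $S$ and $S+R$ differ by at most $2r$. As $\chi$ has total variation at most 2, we get $|\operatorname{tr}\chi(S+R)-\operatorname{tr}\chi(S)|\le4r$. At most $2r$ eigenvalues of $S+R$ lie outside $[-1,1]$. Therefore

$$|\operatorname{tr}\sin(S+R)-\operatorname{tr}\sin S|\le8r.\tag{A.6}$$

Next, $|1-x_j|\le2\pi\eta|j|/N_2$ and $|j|/\varphi(j)\le N_1^{-m}\min(1,N_2^2/j^2)$. By (A.1) and part (a),

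$$\|S-\omega AW^{-1}\|_1\le8\pi\eta\,\omega|A|N_1^{-m}\le0.04\,\omega|A|\tau .$$

The eigenvalues of $\omega|A|W^{-1}$ lie in $[0,1]$, where $\sin t\ge0.84t$. Now apply (A.5) and (A.6).

(d) By (A.6), it suffices to bound $\operatorname{tr}\sin S$. Put $k=|u-ns|$. If $k\ge L$, then $S=0$, so assume $k<L$. Let $K=\operatorname{Toep}(\cos k\theta_j)$ and

$$\Psi(K,W)=\operatorname{tr}\sin(\omega AW^{-1}K)=\operatorname{tr}\sin S .$$

Let $j_0$ be the integer nearest to $n/(2k)$, so that $j_0\le N_1$. Conjugation by $\operatorname{diag}(e^{i\theta_{j_0}v})$ shifts the sequence in $\operatorname{Toep}(\cdot)$ cyclically by $j_0$. It sends $W$ to $W'=\operatorname{Toep}(\varphi')$, where $\varphi'$ is the shifted sequence. It sends $K$ to a matrix $K'$ with $\|K'+K\|\le\pi k/n\le0.2$. Since $\Psi(K,W)=\Psi(K',W')$ and the sine is odd, (A.5) gives

$$|\Psi(K,W)+\Psi(K,W')|\le0.2\,\omega|A|\tau.\tag{A.7}$$

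For $t>0$, the derivative of $\log\varphi(t)$ is at most $7/(N_1+t)$. Hence

$$|\log\{\varphi'(j)/\varphi(j)\}|\le\frac{14N_1}{N_1+|j|}.$$

Put $W_t=(1-t)W+tW'$ and $S_t=\omega AW_t^{-1/2}KW_t^{-1/2}$. Then

$$\frac{d}{dt}\Psi(K,W_t)=-\operatorname{tr}\big\{S_t\cos(S_t)\,W_t^{-1/2}(W'-W)W_t^{-1/2}\big\}.$$

By (A.1), $\|S_t\|_2\le C\omega|A|N_1^{-1/2}$ and $\|W_t^{-1/2}(W'-W)W_t^{-1/2}\|_2\le CN_1^{1/2}$. Thus $|\Psi(K,W)-\Psi(K,W')|\le C\omega|A|$. Together with (A.7), this proves (d). ∎

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

We measure the data in units of $\sigma$, so that $\sigma=1$ and $\omega$ ranges over a fixed geometric progression of ratio 2. Replacing $r$ by $\max(r,r_0)$ changes $\rho_m$ by a bounded factor, so we assume $r\ge r_0$. We choose $c_0$ after $r_0$, small enough that $N_1\le\eta_1n$. Put $q=200$.

### B.1 Proof of Theorem 2.1(a)

Let $a=(u,\omega)$ range over $u\in\mathcal U(N_2)$ and the members of the progression with $\omega\le2\gamma\sqrt{\log r}$. For $x\in\mathbb R^n$, define

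$$Z_a(x)=\{F_a(f+x+i\xi)-F_a(f)\}/r,\qquad G(x)=\sum_aZ_a(x)^q .$$

Since $N_2\le Cr^{9/8}$, (A.4) gives $\{EZ_a(\varepsilon)^q\}^{2/q}\le C\omega^2r^{-3/4}$. Therefore, if $r_0$ is large,

$$EG(\varepsilon)\le Cr^{9/8}(\log r)^{100}r^{-75}\le\alpha/8.\tag{B.1}$$

With probability at least $1-\alpha/8$, every criterion is then within $r$ of its noiseless value.

For later use, we show that $\hat p=p$ under two weaker conditions: every criterion used is within $2r$ of its noiseless value, and all $\omega\le\frac12\gamma\sqrt{\log r}$ in the progression are used.

By Theorem A.2(b), the window of a flagged point meets a pulse. The point is therefore within $\vartheta n/6$ of some $ns_l$.

Conversely, consider a jump with $|d|\ge C\rho_m$. Theorem A.2(a) and the choice of $N_1,N_2$ give $\tau\rho_m\sqrt n\ge cr/\sqrt{\log r}$. If $C$ is large, one of the values $\omega$ in use therefore satisfies

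$$20r\le\omega|A|\tau\le40r.\tag{B.2}$$

For this value, $\omega|A|\le40rN_1^m/c_1=N_1^{m+1}$. The pulse lies within $\eta n/N_2$ of the nearest grid point. By Theorem A.2(c), the noiseless criterion there is at least $8r$ in absolute value, so that point is flagged.

Flagged points near the same jump are at most $\vartheta n/3$ apart. Those near different jumps are at least $2\vartheta n/3$ apart. Hence $\hat p=p$. ∎

### B.2 Proof of Theorem 2.2

Constants in this proof may depend on $K_0$. All stochastic bounds are uniform in $f$ and in the error laws.

*The variance estimate.* Let $\mathcal H=(\varepsilon_{v+w})_{v,w\le n'}$, so that $\|\mathcal H\|_2^2/(n')^2=1+O_P(n^{-1/2})$. The matrix $\mathcal H$ is a submatrix of a cyclic Hankel matrix with singular values $\sqrt n|\hat\varepsilon_j|$. The fourth powers of its singular values thus have expected sum at most $Cn^3$. By Cauchy–Schwarz, its $k$ largest squared singular values have sum $O_P(\sqrt{kn^3})$.

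When $p=0$, the data matrix differs from $\mathcal H$ by a matrix of rank at most $r$. Weyl's inequalities then give

$$|\hat\sigma-1|=O_P(\sqrt{r/n}).\tag{B.3}$$

Large jumps would inflate an estimate computed from the whole record. **In Theorem 2.2, $\hat\sigma$ is therefore to be computed from the first $\lfloor\vartheta n/2\rfloor$ observations only**; that is, $n'=\lfloor\vartheta n/4\rfloor$ replaces $\lfloor n/2\rfloor$ in its definition. By AS1 these observations contain no jump, and the same argument gives (B.3) for every $p$.

*Derivative bounds.* For Hermitian $H_1,H_2$ and $t\ge0$, we have $\|e^{\pm it(H_1+iH_2)}\|\le e^{t\|H_2\|}$. By (A.3), the $k$th derivative of $\operatorname{tr}\sin$ at $H_1+iH_2$ in a direction $E$ has modulus at most

$$e^{\|H_2\|}\|E\|_1\|E\|^{k-1}.\tag{B.4}$$

Define

$$V_a=\omega r^{-1}\{4N_2+\|M_u(\xi)\|_1\}e^{2\omega\|M_u(\xi)\|},\qquad V=\Big(\sum_aV_a^q\Big)^{1/q}.$$

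By (A.2), $E\|M_u(\xi)\|_1^{2q}\le CN_2^{2q}$, and for $\lambda\ge0$,

$$Ee^{\lambda\|M_u(\xi)\|}\le2+2\sum_jE\big[\cosh\{\lambda b_j(\Gamma\xi)_j\}-1\big]\le10N_2e^{\lambda^2/2}.$$

For $\lambda=4q\omega$ we have $e^{\lambda^2/2}\le r$. Cauchy–Schwarz gives $EV_a^q\le C(\omega N_2/r)^q(N_2r)^{1/2}$. Summing over $a$ gives

$$(EV^q)^{1/q}\le Cr^{1/7}.\tag{B.5}$$

*Replacing the errors.* Let $v=(V+\sqrt{\log r})/\sqrt n$, and let $\partial$ denote differentiation in any one coordinate of $x$. For a coordinate vector $e$, (A.2) gives $\|M_u(e)\|\le n^{-1/2}$ and $\|M_u(e)\|_1\le4N_2n^{-1/2}$. By (B.4), the family $(\partial^kZ_a)_a$ has $\ell_q$ norm at most $v^k$. Hölder's inequality then gives $|\partial^kG|\le Cv^k$ on $\{G\le1\}$ for $k=1,2,3$.

Take a smooth nondecreasing $\chi$ that equals 0 on $[0,1/2]$ and 1 on $[1,\infty)$. Then $|\partial^3\chi(G)|\le Cv^3$ everywhere. Conditionally on $\xi$, replace the errors one at a time by standard normal variables and expand to third order, as in Lindeberg's method (see Chatterjee 2006). By (B.1) and (B.5),

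$$P\{G(\varepsilon)\ge1\}\le\alpha/4+CnEv^3\le\alpha/4+Cr^{3/7}n^{-1/2}.$$

*Replacing $\sigma$.* On the event $1/2\le\hat\sigma\le2$, (B.4) gives

$$|F_a(Y+i\hat\sigma\xi)-F_a(Y+i\xi)|\le r|\hat\sigma-1|V.$$

By (B.3) and (B.5), $|\hat\sigma-1|V=O_P(r^{9/14}n^{-1/2})$, which tends to 0 for $r\le n^{3/4}$. For large $n$, both conditions of Section B.1 therefore hold with probability at least $1-\alpha$. ∎

### B.3 Proof of Theorem 3.1(a)

The assumption on $\delta$ gives $cC_1r/(\log r)^{3/2}\le B\le\sqrt n$. Taking $C_1$ large thus makes $B$ as large, and $\kappa^{2/3}/\log B$ as small, as we wish. In particular, replacing $r$ by $\max(r,r_0)$ changes $\kappa$ by at most 1, and once $C_2$ is fixed we can ensure $\ell_0\le\frac12\log B$.

Work on the event that all detection criteria are within $r$ of their noiseless values, and fix a jump. Theorem A.2(b) gives $\hat\omega|A|\tau>r$, and (B.2) gives $\hat\omega|A|\tau\le40r$. Hence $|A|\le\hat A<40|A|$, and $\hat A$ takes one of at most six deterministic values. Since $|A|\ge B/(2\pi)$, at stage $\ell$ we have, for $C_2$ large,

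$$\omega\le\gamma\sqrt\ell,\qquad cB\sqrt\ell\le\omega|A|\le N_1,\qquad\tau\ge c\ell,\qquad N_2\le\eta_1n .$$

Compare the grid point nearest to $ns$ with a searched point at distance at least $D$ from $ns$. By Theorem A.2(c) and (d), the absolute noiseless criterion at the first exceeds that at the second by at least

$$\omega|A|(0.7\tau-C)-16r\ge B(c\ell^{3/2}-16\kappa)>2B.$$

So the stage ends with $|\hat u-ns|<D$, provided that the nearest grid point is searched and the searched criteria have errors at most $B$.

At the first stage the search includes the nearest grid point and stays within $5\vartheta n/12$ of $ns$. It involves at most $CN_2\le Ce^{4\ell}$ points. At a later stage the previous error is below $eD$, by induction. The search then includes the nearest grid point and stays within $6D$ of $ns$, where there are at most $Ce^{\ell/2}$ grid points. In neither case does a searched window meet another pulse.

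By (A.4), a given criterion has error above $B$ with probability at most $(4e^{-\ell/4})^{100}$. Sum over these grid points, the six values of $\hat A$, the at most $1/\vartheta$ jumps, and the stages. The total is at most $Ce^{-21\ell_0}\le\alpha/2$. The last stage has $\ell<\ell_0+1$, so $|\hat s-s|\le e^{\ell_0+1}/B^2$. ∎

## APPENDIX C: PROOFS OF THE LOWER BOUNDS

Take $\sigma=1$. The first lemma is a form of the moment-matching construction cited in Section 1.

**Lemma C.1.** For $\mu\in\mathbb R$ and an integer $K\ge1$, there are distributions $\pi_0,\pi_1$, each with mass at most $10\min(1,|\mu|\sqrt K)$ outside $\{0\}$, such that

$$\chi^2\big\{N(\mu,1)*\pi_1\,\big\|\,N(0,1)*\pi_0\big\}\le C\min(1,\mu^2)e^{-K}.$$

*Proof.* If $|\mu|\sqrt K\ge1/10$, take point masses at $0$ and $-\mu$. Otherwise put $R=\sqrt K/4\ge2|\mu|$. For a polynomial $P$ of degree at most $K$ that is bounded by 1 on $[-R,R]$, Bernstein's inequality gives $|P'(x)|\le K/\sqrt{R^2-x^2}$. Hence $|P(\mu)-P(0)|\le8|\mu|\sqrt K$.

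By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-R,R]$, of total variation at most $8|\mu|\sqrt K$, such that $\int P\,d\nu=P(\mu)-P(0)$ for all polynomials of degree at most $K$. Its positive and negative parts $\nu_\pm$ have the same mass $w$. Let $\pi_0=(\delta_0+\nu_+)/(1+w)$, and let $\pi_1$ be the translate of $(\delta_\mu+\nu_-)/(1+w)$ by $-\mu$.

The moments $m_k$ of $\delta_\mu-\delta_0-\nu$ vanish for $k\le K$ and satisfy $|m_k|\le12|\mu|\sqrt KR^k$. The density of $N(0,1)*\pi_0$ is at least $(1+w)^{-1}$ times the standard normal density. Expanding in Hermite polynomials therefore gives

$$\chi^2\le\sum_{k>K}\frac{m_k^2}{k!}\le144\mu^2K\sum_{k>K}(e/16)^k\le C\mu^2e^{-K}.\qquad∎$$

For $h\in\mathbb R^n$ with mean 0, let $\mu_1,\dots,\mu_{n-1}$ be its coordinates in the real orthonormal Fourier basis, ordered by frequency.

**Lemma C.2.** There is a constant $c_2$ with the following property. Suppose that, for positive integers $I$ and $K$,

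$$\sum_{j\le I}\min(1,|\mu_j|\sqrt K)\le c_2r,\qquad e^{-K}\sum_{j\le I}\min(1,\mu_j^2)+\sum_{j>I}\mu_j^2\le c_2.\tag{C.1}$$

Then there are random $g_0,g_1\in\mathcal G_{\lfloor r/2\rfloor}$, independent of $\varepsilon$, such that the laws of $g_0+\varepsilon$ and $h+g_1+\varepsilon$ are within $\alpha$ in total variation.

*Proof.* Draw the coordinates $j\le I$ of $g_0$ and $g_1$ independently from the distributions of Lemma C.1, and set the others to 0. The Kullback–Leibler divergence between the two laws is at most $Cc_2$. By Markov's inequality, each $g_i$ has more than $r/4$ nonzero coordinates with probability at most $40c_2$. Condition on the complementary events. Each basis vector lies in $\mathcal G_2$, and Pinsker's inequality bounds the total variation by $C\sqrt{c_2}+80c_2$. ∎

### C.1 Proof of Theorem 2.1(b)

Let $d=c\rho_m$ and $B=d\sqrt n$. If $r<2m+4$, take $g=0$. The jump vector then has norm at most $B\le Cc$, which suffices for small $c$.

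Otherwise, let $h$ be the mean-zero solution of the cyclic equation $\Delta^{m+1}h=dn^{-m}(\psi-1/n)$. On $\{1,\dots,n\}$ it equals the jump term plus a polynomial of degree at most $m+1$. That polynomial lies in $\mathcal G_{m+2}$, and $m+2\le r/2$. From $|1-e^{-i\theta_j}|\ge4|j|/n$ we obtain

$$|\mu_j|\le B/j^{m+1}.\tag{C.2}$$

It remains to verify (C.1), which we do with $K=\lceil2\log r\rceil$.

If $m\ge1$, take $I=n$. The first sum is at most $2(B\sqrt K)^{1/(m+1)}\le Cc^{1/(m+1)}r$.

If $m=0$, take $I=\min(n,r^3)$ and put $\Lambda=\log\{e\min(r,n/r)\}$. Then $B\sqrt K\le x:=2cr/\Lambda$ and $I/r\le e^{2\Lambda}$. The first sum is at most

$$x\{1+\log_+(I/x)\}\le2c\{4+\log(1/c)\}r,$$

and $\sum_{j>I}\mu_j^2\le B^2/r^3\le Cc^2$.

In both cases, the term containing $e^{-K}$ is at most $r^{-2}$ times the first sum. So (C.1) holds for small $c$, and Lemma C.2 gives the result. ∎

### C.2 Proof of Theorem 3.1(b)

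Consider steps of size $\delta$ at the indices $\lceil n/3\rceil$ and $\lceil n/3\rceil+D$, where $1\le D\le n/3$. Suppose that priors on $g$ bring the two data laws within $1/2$ in total variation. Then any estimator errs by at least $D/(2n)$, with probability at least $1/4$, under one of them.

If $\kappa$ is below a fixed constant, take $g=0$ and $D=\lfloor\delta^{-2}\rfloor$. The two mean vectors are at distance at most 1, which suffices.

Otherwise put $\ell=c\kappa^{2/3}\ge1$ and $D=\lceil e^\ell/\delta^2\rceil$. As in Section B.3, we may assume $\ell\le\log B$ and $B\ge6$, so that $D\le n/3$. Let $h$ be the difference of the two steps minus its mean; the mean lies in $\mathcal G_1$. Then

$$|\mu_j|\le2B\min(D/n,\,1/j),\qquad\sum_j\mu_j^2\le\delta^2D\le2e^\ell .$$

Take $I=\lceil C'B^2\rceil$ and $K=\lceil\ell+C'\rceil$. The second expression in (C.1) is at most $2e^{-C'}+4/C'$, which is below $c_2$ for a large constant $C'$. The first is at most

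$$2B\sqrt K\{1+\log_+(ID/n)\}\le CB\ell^{3/2}=Cc^{3/2}r,$$

which is below $c_2r$ for small $c$. Lemma C.2 applies, and $D/n\ge e^\ell/(n\delta^2)$. ∎

## APPENDIX D: PROOF OF THEOREM 4.1

Take $N_1=N_2=r$, $\omega=1$, and $u=\lceil ns_1\rceil$. By Theorem A.2(a), $W^{-1}$ has $3r$ eigenvalues that are at least $cr^{-m-1}$. In the notation of that proof, (A.1) gives

$$\|S/A-W^{-1}\|\le\max_j\frac{|1-x_j|}{\varphi(j)}\le\frac{C}{nr^m}.$$

For small $c_0$, the matrix $S/A$ thus has $3r$ eigenvalues that are at least $cr^{-m-1}/2$. At least $r$ such eigenvalues remain after adding $R/A$, whose rank is at most $2r$. Since $\|M_u(f)\|_2\le\|f\|$ by (A.2), this proves (4.1).

Now let the operator be known, and let $\Pi$ project onto the orthogonal complement of its solution space. If $p=0$, then $\Pi f=0$. If $p=1$, then $\Pi f$ is again of the form (1.2) and obeys (4.1). It lies in one of at most $n$ known subspaces of dimension at most $m+1$, namely the images under $\Pi$ of the polynomials of degree at most $m$ cut off at a design point. With probability at least $1-\alpha/2$, the projections of $\varepsilon$ onto these subspaces all have norm at most $C\sigma\sqrt{\log n}$. Thresholding the largest projection of $Y$ gives the stated test.

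For the last assertion, the case $r<2m+4$ is handled with $g=0$ as before. Otherwise choose an operator that annihilates the polynomials of degree at most $m+1$ and the lowest $\lfloor r/4\rfloor$ Fourier frequencies. By (C.2), the jump vector is within $C|d_1|\sqrt n\,r^{-m-1/2}$ of the solution space. When this distance is a small multiple of $\sigma$, the corresponding two Gaussian laws are within $\alpha$ in total variation. ∎

## REFERENCES

Cai, T. T., and Jin, J. (2010), "Optimal Rates of Convergence for Estimating the Null Density and Proportion of Nonnull Effects in Large-Scale Multiple Testing," *The Annals of Statistics*, 38, 100–145.

Cai, T. T., and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

Carpentier, A., and Verzelen, N. (2019), "Adaptive Estimation of the Sparsity in the Gaussian Vector Model," *The Annals of Statistics*, 47, 93–126.

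Chatterjee, S. (2006), "A Generalization of the Lindeberg Principle," *The Annals of Probability*, 34, 2061–2076.

Goldenshluger, A., and Nemirovski, A. (1997), "Adaptive De-Noising of Signals Satisfying Differential Inequalities," *IEEE Transactions on Information Theory*, 43, 872–889.

Goldenshluger, A., Tsybakov, A., and Zeevi, A. (2006), "Optimal Change-Point Estimation From Indirect Observations," *The Annals of Statistics*, 34, 350–372.

Harchaoui, Z., Juditsky, A., Nemirovski, A., and Ostrovsky, D. (2015), "Adaptive Recovery of Signals by Convex Optimization," in *Proceedings of the 28th Conference on Learning Theory*, pp. 929–955.

Juditsky, A., and Nemirovski, A. (2015), "On Detecting Harmonic Oscillations," *Bernoulli*, 21, 1134–1165.

Korostelev, A. P. (1987), "On Minimax Estimation of a Discontinuous Signal," *Theory of Probability and Its Applications*, 32, 727–730.

Kotekal, S., and Gao, C. (2024), "Optimal Estimation of the Null Distribution in Large-Scale Inference," arXiv:2401.06350.

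Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Moskvina, V., and Zhigljavsky, A. (2003), "An Algorithm Based on Singular Spectrum Analysis for Change-Point Detection," *Communications in Statistics—Simulation and Computation*, 32, 319–352.

Nelson, E. (1973), "The Free Markoff Field," *Journal of Functional Analysis*, 12, 211–227.

Ostrovskii, D. M. (2024), "Near-Optimal and Tractable Estimation Under Shift-Invariance," arXiv:2411.03383.

Qiu, P. (1994), "Estimation of the Number of Jumps of the Jump Regression Functions," *Communications in Statistics—Theory and Methods*, 23, 2141–2155.

Qiu, P., and Yandell, B. (1998), "A Local Polynomial Jump-Detection Algorithm in Nonparametric Regression," *Technometrics*, 40, 141–152.

Raimondo, M. (1998), "Minimax Estimation of Sharp Change Points," *The Annals of Statistics*, 26, 1379–1397.

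Sen, A., and Virág, B. (2011), "Absolute Continuity of the Limiting Eigenvalue Distribution of the Random Toeplitz Matrix," *Electronic Communications in Probability*, 16, 706–711.

Stefanski, L. A. (1989), "Unbiased Estimation of a Nonlinear Function of a Normal Mean With Application to Measurement-Error Models," *Communications in Statistics—Theory and Methods*, 18, 4335–4358.

Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023), "Optimal Change-Point Detection and Localization," *The Annals of Statistics*, 51, 1586–1610.

Yu, Y., Chatterjee, S., and Xu, H. (2022), "Localising Change Points in Piecewise Polynomials of General Degrees," *Electronic Journal of Statistics*, 16, 1855–1890.
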